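\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage,hyperref}
\usepackage{algorithm,algorithmic}

\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}

\title{Optimal Altruism for Distributed Coverage of a Circle\\ by Randomized Agents Under Oblivious Gossip Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
Agents enter a circular domain one at a time, learn about each other only in pairwise meetings, and cover one arc each. A lazy agent which knows of $k$ agents covers a fraction $1/k$ of the circle. Vickery and Paranjape showed that a particular lazy algorithm loses coverage when the team is large enough, and asked whether some degree of altruism guarantees an equipartition. We determine the necessary altruism up to a constant factor, for large $k$, when the agents may randomize and the sequence of events is arbitrary but independent of their coins. For every $\delta>0$, arcs of length $O(\sqrt{\log k}/k)$ suffice to keep the circle covered at all times with probability $1-\delta$, and to reach an exact equipartition whenever entries stop and meetings keep the team connected. Any algorithm which converges to equal arcs, and whose arcs are shorter than this by a suitable constant factor, loses coverage with probability arbitrarily close to one on some sequence of events. If an equipartition is not required, the optimal length is $\Theta\big(\sqrt{\log k/\log\log k}\,/k\big)$. The lower bounds allow unlimited memory, a common clock and shared randomness.

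\section{Introduction}
A robot in a surveillance team would like to reduce its area of responsibility when it hears that the team has grown. This is risky if news travels only through occasional pairwise meetings. The robot does not know what the others have heard, and those on which it relies may have reduced their own areas already. Vickery and Paranjape \cite{VP} studied this difficulty on a circle. They call an agent \emph{lazy} if it covers a fraction $1/k$ of the domain when it knows of $k$ agents, and they call any excess $\epsilon$ its degree of \emph{altruism}. They exhibited lazy rules and sequences of events which work for small teams and lose coverage with five or seven agents. They suggested that altruism may be unavoidable, and left open whether some choice of $\epsilon$ yields an equipartition for every sufficiently rich sequence of events. The underlying question concerns all algorithms: {\it how much more than its fair share must an agent cover, if a team of any size is to keep the domain covered and eventually divide it equally?} For randomized agents with one arc each, and events which do not depend on their coins, we show that the answer is a factor of order $\sqrt{\log k}$.

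\subsection{Overview of the literature}
Distributed coverage by Voronoi partitions goes back to \cite{Cortes}. The gossip algorithms of \cite{BCF,Durham} let two agents redivide the union of their regions when they meet. Coverage is then automatic, but an agent may hold a large region long after it has learned that the team is large. The algorithms of \cite{Patel,Peters} use overlapping regions and sporadic communication, with a base station to coordinate the updates. These works do not bound an agent's region in terms of the number of agents it knows.

Our problem is also related to dividing a resource among arriving users. If every agent is told its position in the order of arrival, the well-spaced sequences of de Bruijn and Erd\H{o}s \cite{dBE} give coverage with arcs of length $O(1/k)$. Constant factors are also achievable with a central allocator \cite{FPV}, or when nodes can query the current state of a ring \cite{KR}. Our agents have none of these facilities.

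The closest technique which tolerates inconsistent knowledge is consistent hashing \cite{Karger}, where each participant takes a random point on a circle. The largest gap between $n$ random points has order $(\log n)/n$, so arcs of length $O((\log k)/k)$ around such points preserve coverage with high probability. This is the best bound for our setting that we can extract from earlier work, and it does not produce an equipartition. The usual remedies for the logarithm, namely many points per participant \cite{Karger} or many probes per key \cite{AO}, give disconnected regions. We know of no earlier lower bound for general randomized algorithms in this setting. The function $\sqrt{\log n/\log\log n}$, which appears below, also arises in a different problem, that of two-round parallel load balancing \cite{ACMR}.

\subsection{Contribution}
We consider algorithms which give each agent one arc of a circle. They must preserve coverage at all times with probability $1-\delta$ on every sequence of events fixed independently of the coins, where $0<\delta<1$ is arbitrary. The smallest achievable bound on the arc of an agent which knows of $k$ agents is as follows, for large $k$.
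\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lll}
\hline
Requirement & Optimal length & \\
\hline
Coverage and eventual equipartition & $\Theta\big(\sqrt{\log k}\,/k\big)$ & Theorems~\ref{thm:1} and \ref{thm:2}\\
Coverage alone & $\Theta\big(\sqrt{\log k/\log\log k}\,/k\big)$ & Theorems~\ref{thm:3} and \ref{thm:4}\\
\hline
\end{tabular}
\end{center}
Within this model, Theorem~\ref{thm:1} answers the open problem of \cite{VP} affirmatively, and Theorem~\ref{thm:2} shows that its altruism has the optimal order. Theorem~\ref{thm:4} shows that the failure observed in \cite{VP} cannot be designed away: every algorithm whose agents cover at most a constant multiple of their fair share fails for some team size. The two rows differ, so insisting on an equipartition makes coverage strictly more expensive.

The square root can be explained heuristically. Suppose that $n$ agents each cover $C$ times their share, so that a typical place is watched by about $C$ agents. The place is abandoned only if all of them hear news which makes them withdraw. If that news has reached more than a fraction $e^{-\Theta(C)}$ of the team, some informed agent can notice the gap and fill it. Thus, all $C$ watchers must belong to a minority of that size. This has probability $e^{-\Theta(C^2)}$, which has to be smaller than $1/n$.

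Sec.~\ref{sec:prelim} defines the model. Sec.~\ref{sec:main} proves the first row of the table, and Sec.~\ref{sec:gen} proves the second.

\section{Preliminaries}\label{sec:prelim}
\subsection{Unit circle}
The domain is the circle $Q=\mathbb{R}/\mathbb{Z}$ of length one. Arcs are closed, and $Q$ itself counts as an arc. As in \cite{VP}, an arc can be read as a sector of an annulus. We write $|A|$ for the measure of $A\subseteq Q$. A \emph{dyadic cell} is an interval $[i2^{-q},(i+1)2^{-q})$. An \emph{equipartition} among $N$ agents is a cover of $Q$ by $N$ arcs of length $1/N$. Logarithms are to base $2$.

\subsection{Gossip-based coverage algorithms}
At time $0$, agent $1$ is alone and holds $Q$. At each time $t=1,2,\dots$ there is at most one event. In an \emph{entry}, a new agent meets an existing agent, and is said to enter through it. In a \emph{meeting}, any two existing agents meet. Agents have distinct integer labels, which need not be consecutive.

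The two participants in an event exchange everything they know and then choose new arcs. The other agents observe nothing and keep their arcs. The \emph{knowledge set} of an agent consists of the agents it has heard of, including itself. After an event, both participants have the union of their previous knowledge sets. We say that an agent \emph{knows $k$ agents} if this set has size $k$.

\begin{defn}
A \emph{schedule} is a finite or infinite list of events, with their times and the labels of their participants. It is \emph{rich} if it has finitely many entries and, for every split of the final team into two non-empty parts, infinitely many meetings between the parts.
\end{defn}

Schedules are \emph{oblivious}: they do not depend on the agents' coins. Random schedules which are independent of the coins are included by conditioning. This is how we formalize the assumption in \cite{VP} that agents cannot trigger events.

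\begin{defn}
An \emph{algorithm} specifies the arc chosen by a participant as a measurable function of its label, its history, and a random seed $\omega$ common to all agents. The history consists of all events, with times and labels, of which the agent has heard directly or through others. The algorithm
\begin{enumerate}
\item has \emph{altruism factor} $g(k)$ if there is a $k_0$ such that an agent which knows $k\ge k_0$ agents always holds an arc of length at most $g(k)/k$;
\item is \emph{$\delta$-safe} if, on every schedule, the arcs cover $Q$ at all times with probability at least $1-\delta$;
\item is \emph{equipartitioning} if, on every rich schedule with $N$ agents, the length of every arc tends to $1/N$ almost surely.
\end{enumerate}
\end{defn}

An altruism factor $g(k)$ corresponds to $\epsilon\le(g(k)-1)/k$ in the notation of \cite{VP}. As there, $\epsilon$ may vary with the agent and with time. We do not require the two arcs chosen at an entry to be disjoint. The algorithms that we construct use only private coins and need no clock.

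\subsection{Concentration inequalities}
We use two standard bounds \cite{McD}. If $X$ is a sum of independent indicators with mean $\mu$, then
\begin{equation}\label{eq:chernoff}
\Pr(X<\mu/2)\le e^{-\mu/8}.
\end{equation}
If $X$ is a function of $m$ independent variables, and changing one of them changes $X$ by at most $b$, then for $z>0$
\begin{equation}\label{eq:mcd}
\max\{\Pr(X\ge \E X+z),\ \Pr(X\le \E X-z)\}\le \exp\big(-2z^2/(mb^2)\big).
\end{equation}

\section{Main Results}\label{sec:main}
We first give a rule which preserves coverage, and then add a procedure which leads to an equipartition. Finally, we construct a sequence of events which defeats every equipartitioning algorithm with substantially less altruism.

\subsection{Addition of agents and repair of gaps}
Put $\lambda=2000$, and let $h$ be either of the functions
\[
h_1(k)=\frac{\lambda\sqrt{\log k}}{k},\qquad h_2(k)=\frac{\lambda}{k}\sqrt{\frac{\log k}{\log\log k}}.
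\]
For large $k$, both are decreasing and $h_1\ge h_2$. Let $k_0$ be a large constant, which will depend only on $\delta$.

The \emph{birth number} of an agent is the number of agents it knows just after entering; for agent $1$ it is $1$. An agent is \emph{older} than another if its birth number is smaller, with ties broken by label. This order depends only on the schedule.

Each agent tosses a fair coin once, to become a \emph{sentinel} or a \emph{rover}. A sentinel also draws a uniform point of $Q$, its \emph{anchor}. Birth numbers and anchors are passed on together with labels. Whenever its knowledge set changes, an agent recomputes its \emph{cautious arc} by Algorithm~\ref{alg:cautious}, using fresh coins. Sentinels stay at their anchors, while rovers look for places where sentinels appear to be scarce.

\begin{algorithm}[htb]
\caption{Cautious arc of an agent which knows $k$ agents}\label{alg:cautious}
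\begin{algorithmic}
\IF{$k<k_0$}
\STATE Return $Q$
\ELSIF{the agent is a sentinel}
\STATE Return the arc of radius $h(k)$ around its anchor
\ELSE
\STATE Choose a pair of integers $0\le q<j\le\log k$ uniformly at random
\STATE Let $Y$ consist of the $2^{j-1}$ youngest known agents, and put $\mu=2^{j-q-2}$
\STATE Let $F$ be the union of the dyadic cells of length $2^{-q}$ with fewer than $\mu/2$ anchors of $Y$
\STATE Return the arc of radius $h(k)$ around a uniform point of $F$ (of $Q$, if $F$ is empty)
\ENDIF
\end{algorithmic}
\end{algorithm}

Note that $\mu$ is the expected number of anchors of $Y$ in a cell. The next lemma shows that the cautious arcs cover $Q$, even when some of the oldest agents are occupied elsewhere.

\begin{lemma}\label{lem:cover}
Let $\delta>0$, let $k_0$ be sufficiently large in terms of $\delta$, and fix a schedule. With probability at least $1-\delta$, the following holds at every time when there are $n\ge k_0$ agents, and for every integer $0\le r\le n/2$. Let $G$ consist of all but the $r$ oldest agents, and put $\kappa=\max(4r,\,n/\log n)$. The cautious arcs of $G$ cover $Q$ provided that
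\begin{enumerate}
\item[(i)] at least $n/4$ agents of $G$ know at least $\kappa$ agents each, or
\item[(ii)] $n\,h(\kappa)\ge100\log n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a time and a value of $r$ for which (i) or (ii) holds. The knowledge sets and $G$ are determined by the schedule, so they are not random. We may assume that every agent of $G$ knows at least $k_0$ agents, since otherwise its cautious arc is $Q$.

Put $L=\log n$ and fix a dyadic cell $\sigma$ with $1/(2n)<|\sigma|\le1/n$. Say that $\sigma$ is \emph{missed} if no cautious arc of $G$ contains it. We show that, for large $n$,
\begin{equation}\label{eq:goal}
\Pr(\sigma\text{ is missed})\le 2n^{-10}.
\end{equation}
This suffices. Knowledge sets only grow, so they pass through at most $n^2$ configurations while there are $n$ agents, and cautious arcs change only when knowledge sets do. There are at most $n$ values of $r$ and $2n$ cells $\sigma$. The total failure probability is therefore at most $\sum_{n\ge k_0}4n^{-6}\le\delta$.

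If (i) fails, then (ii) holds and at least $n/4$ agents of $G$ know fewer than $\kappa$ agents. Independently, each of them is a sentinel whose arc contains $\sigma$ with probability at least $h(\kappa)/2$. Thus, $\sigma$ is missed with probability at most $e^{-nh(\kappa)/8}\le n^{-10}$. From now on, assume (i).

\medskip\noindent\emph{Step 1: scales.}
Put $\Lambda=5\log L$, and choose a power of two $C$ with
\[
\tfrac{\lambda}{4}\sqrt{L/\log L}\le C\le\tfrac{\lambda}{2}\sqrt{L/\log L}.
\]
Then $h(k)\ge C/k$ for $\sqrt n\le k\le n$, and $C\le L$. For an integer $p$, let $G_p$ be the set of agents of $G$ which know at least $2^p$ agents. Put $m_p=|G_p|$ and $y_p=\log(n/m_p)\in[0,\infty]$. Let $p_0$ be the largest $p$ with $y_p\le\Lambda$. By (i),
\begin{equation}\label{eq:p0}
2^{p_0}\ge\kappa/2=\max\big(2r,\ n/(2L)\big).
\end{equation}
For $p_0<p\le L+\log C$, let $D_p$ be the dyadic cell of length $C2^{-p}$ which contains $\sigma$. By \eqref{eq:p0}, $|D_p|\le L^2/n$. An agent of $G\setminus G_p$ has radius at least $h(\min(2^p,n))\ge|D_p|$. Hence,
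\begin{equation}\label{eq:informed}
\text{if $\sigma$ is missed, every sentinel of $G$ anchored in $D_p$ belongs to $G_p$.}
\end{equation}
For integers $j\ge p_0$ and $p>p_0$, say that $j$ \emph{guards} $p$ if
\[
y_j\le L/5\qquad\text{and}\qquad C2^{j-p}\ge64\max(y_j,\Lambda).
\]
In that case $q=p-\log C$ satisfies $0\le q<j\le L$. For this pair $(q,j)$, the number $\mu$ in Algorithm~\ref{alg:cautious} equals $\mu_{j,p}=C2^{j-p-2}$.

\medskip\noindent\emph{Step 2: rovers repair a shortage of anchors.}
Let $j$ guard $p$, and write $\mu=\mu_{j,p}$. We claim that the probability that $\sigma$ is missed while $D_p$ contains fewer than $\mu/2$ anchors of $G$ is at most $n^{-20}$.

For each agent of $G_j$, consider the sets $Y$ and $F$ which it would form with the pair $(q,j)$. Every member of $Y$ is younger than at least $2^{j-1}\ge r$ agents, so $Y\subseteq G$. By \eqref{eq:chernoff}, $\E|F|\le e^{-\mu/8}$. Changing the type and anchor of one agent changes $|F|$ by at most $|D_p|\le L^2/n$. By \eqref{eq:mcd}, except with probability $\exp(-2\sqrt n/L^4)$,
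\begin{equation}\label{eq:thin}
|F|\le e^{-\mu/8}+n^{-1/4}\le 2\cdot2^{-y_j-\Lambda}=\frac{2m_j}{nL^5}.
\end{equation}
The second inequality uses $y_j+\Lambda\le\min(\mu/8,\,L/4)$. Also $m_j\ge n^{4/5}$, so by \eqref{eq:chernoff} the set $G_j$ contains at least $m_j/4$ rovers except with probability $\exp(-n^{4/5}/16)$.

Condition on types and anchors for which there are this many rovers, \eqref{eq:thin} holds for every agent of $G_j$, and $D_p$ contains fewer than $\mu/2$ anchors of $G$. Then $\sigma\subseteq D_p\subseteq F$ for each of these rovers. Independently, each chooses the pair $(q,j)$ and a center in $\sigma$ with probability at least $L^{-2}|\sigma|/|F|\ge L^3/(4m_j)$. Its arc then contains $\sigma$. The probability that none does so is at most $\exp(-L^3/16)$. Adding the exceptional probabilities proves the claim.

\medskip\noindent\emph{Step 3: the remaining way to miss $\sigma$.}
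Let $I$ be the set of $p>p_0$ which are guarded by some $j$. If $j$ guards $p$, it guards every integer in $(p_0,p]$. Hence, $I=\{p_0+1,\dots,p_0+s\}$ for some $s$. Since $p_0$ guards $p$ whenever $1<2^{p-p_0}\le C/(64\Lambda)$, we have $s\ge(\log L)/3$ for large $n$.

For $p\in I$, let $j(p)$ be the largest integer which guards $p$, and put
\[
\nu_p=\mu_{j(p),p}/2=C2^{j(p)-p-3}.
\]
Each $\nu_p$ is a power of two and is at least $8\Lambda$. Since $j(p+1)\le j(p)$, we have $\nu_{p+1}\le\nu_p/2$. By Step 2 and \eqref{eq:informed}, outside an event of probability at most $n^{-10}$, the cell $\sigma$ can be missed only if, for every $p\in I$, at least $\nu_p$ agents of $G_p$ are anchored in $D_p$.

If this happens, we can select \emph{disjoint} sets of $\nu_p/2$ such agents, one set for each $p\in I$. Indeed, proceed from the largest $p$ downwards, and note that $\sum_{p'>p}\nu_{p'}/2\le\nu_p/2$. A union bound over the selections shows that the probability is at most
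\begin{equation}\label{eq:cost}
\prod_{p\in I}\big(m_p|D_p|\big)^{\nu_p/2}\le\prod_{p\in I}\big(2^{-y_p}L^2\big)^{\nu_p/2}\le2^{-\frac14\sum_{p\in I}\nu_py_p},
\end{equation}
where we used $y_p>\Lambda=5\log L$.

\medskip\noindent\emph{Step 4: double counting.}
It remains to prove that $\sum_{p\in I}\nu_py_p\ge40L$. If $y_p>L/5$ for some $p\in I$, this follows from $\nu_p\ge8\Lambda$. Otherwise, $\Lambda<y_p\le L/5$ for all $p\in I$.

Let $\alpha_p$ be the number of elements of $I$ which guard $p$, and let $\beta_p$ be the number of elements of $I$ which are guarded by $p$. Then $\sum_{p\in I}\alpha_p=\sum_{p\in I}\beta_p$. Moreover, $j(p)\ge p_0+\alpha_p$, and $p$ does not guard $p_0+\beta_p+1$. These two facts give
\[
\nu_p\ge C2^{p_0+\alpha_p-p-3},\qquad y_p>C2^{p-p_0-\beta_p-7}.
\]
By the inequality of arithmetic and geometric means,
\[
\sum_{p\in I}\nu_py_p\ge\frac{C^2}{2^{10}}\sum_{p\in I}2^{\alpha_p-\beta_p}\ge\frac{sC^2}{2^{10}}\ge\frac{\lambda^2L}{3\cdot2^{14}}\ge40L .
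\]
Thus, \eqref{eq:cost} is at most $n^{-10}$, and \eqref{eq:goal} follows.
\end{proof}

\subsection{Repartitioning without loss of coverage}
The agents never learn that entries have stopped. They must therefore move to an equipartition in a way which remains safe if the team grows at any stage. We use the following notion, which is modeled on the stable vectors used for asynchronous renaming in \cite{ABDPR}.

\begin{defn}
A non-empty set $S$ of agents is \emph{stable} once every member of $S$ has, at some time, had knowledge set exactly $S$.
\end{defn}

\begin{lemma}\label{lem:stable}
From the time when $S$ is stable, every agent knows all of $S$, and $S$ consists of the $|S|$ oldest agents.
\end{lemma}
\begin{proof}
Everyone knows agent $1$, so it belongs to $S$. We show by induction on the time of entry that each $a\notin S$ knows $S$ upon entering. Let $a$ enter through $a'$. If $a'\notin S$, then $a'$ already knows $S$ by induction. If $a'\in S$, then $a'$ knows $a$ from this event onwards, so its knowledge set was equal to $S$ at an earlier time. In both cases, $a$ learns $S$. Thus, agents outside $S$ have birth numbers greater than $|S|$, while members of $S$ have birth numbers at most $|S|$.
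\end{proof}

Given a stable set $S$ with $|S|\ge2$, cut $Q$ into $|S|$ equal arcs, called \emph{slots}. Group consecutive slots into $\lceil|S|/8\rceil$ \emph{blocks} of at most eight slots. Let $R$ consist of the $\lceil|S|/8\rceil$ oldest members of $S$. Assign the slots bijectively to the members of $S$ so that each block contains the slot of exactly one member of $R$. The \emph{order} $(S,i)$ tells the members of $S$ to hold the following arcs.
\begin{center}
\begin{tabular}{lllll}
\hline
 & $i=0$ & $i=1$ & $i=2$ & $i=3$\\
\hline
Member of $R$ & cautious arc & own block & own block & own slot\\
Member of $S\setminus R$ & cautious arc & cautious arc & own slot & own slot\\
\hline
\end{tabular}
\end{center}
Agent $1$ issues numbered orders according to Algorithm~\ref{alg:settle}. Orders, acknowledgments and reports of past knowledge sets spread by gossip. After each order, agent $1$ waits until it has heard that all of $S$ has received it.

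An agent follows the latest order addressed to it which it has received, and holds its cautious arc if there is none. There is one exception. A member of $S$ which knows $k>|S|\sqrt{\log k}$ agents is \emph{released} from the orders for $S$, and holds its cautious arc instead.

\begin{algorithm}[htb]
\caption{Orders issued by agent $1$}\label{alg:settle}
\begin{algorithmic}
\LOOP
\STATE Wait until the current knowledge set $S$ has $|S|\ge2$ and is known to be stable
\STATE Issue $(S,1)$, $(S,2)$, $(S,3)$ in turn, awaiting all acknowledgments after each
\STATE Wait until an agent outside $S$ is known
\STATE Issue $(S,2)$, $(S,1)$, $(S,0)$ in turn, awaiting all acknowledgments after each
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:1}
Let $\delta>0$. With $h=h_1$ and $k_0$ sufficiently large, Algorithms~\ref{alg:cautious} and \ref{alg:settle} form a $\delta$-safe algorithm with altruism factor $2\lambda\sqrt{\log k}$. On every rich schedule, and for every outcome of the coins, it reaches an equipartition after finitely many events and remains there.
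\end{theorem}

\begin{proof}
For $k\ge k_0$, a cautious arc has length $2h_1(k)$. A slot or block is held only by an agent which is not released, so its length is at most $8/|S|\le8\sqrt{\log k}/k$. This gives the altruism factor.

To prove safety, assume the conclusion of Lemma~\ref{lem:cover} and consider a time with $n$ agents. Condition (ii) of that lemma holds whenever $\kappa=n/\log n$. If $n<k_0$, every cautious arc is $Q$; this replaces each appeal to the lemma below, because the relevant set $G$ is always non-empty.

Before the first order of a pass through the loop, all agents hold cautious arcs, and Lemma~\ref{lem:cover} applies with $r=0$. During a pass with set $S$, agents outside $S$ hold cautious arcs, since the sets used in earlier passes are contained in $S$. The members of $S$ are in at most two consecutive stages $i$. There are three cases.

First, suppose that only stages $0$ and $1$ occur. All agents outside $R$ hold cautious arcs, and $R$ consists of the $r=\lceil|S|/8\rceil\le n/2$ oldest agents by Lemma~\ref{lem:stable}. If $\kappa=n/\log n$, then (ii) holds. Otherwise $\kappa=4r>n/\log n$, so $|S|$ is large and $4r\le|S|$. Every agent knows $S$, so (i) holds. In either case, $Q$ is covered.

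Second, suppose that some member is released, and that it knows $k$ agents. Then
\[
|S|<k/\sqrt{\log k}\le n/\sqrt{\log n}.
\]
Apply Lemma~\ref{lem:cover} with $r=|S|$. We have $n/\log n\le\kappa\le4n/\sqrt{\log n}$, and hence $nh_1(\kappa)\ge(\lambda/8)\log n$. Thus, (ii) holds and the agents outside $S$ cover $Q$.

Third, suppose that nobody is released and that the stages lie in $\{1,2\}$ or in $\{2,3\}$. In the former case, all blocks are held. In the latter, every member holds at least its own slot. This proves safety.

Finally, consider a rich schedule with at least two agents; the case of one agent is trivial. Anything known to one agent eventually reaches all the others. Hence, every order is acknowledged, and the final team becomes stable and is eventually known to be so. A pass whose set $S$ is not the final team ends, and the next pass has a larger set. Thus, a pass for the final team begins, reaches stage $3$ and stays there. Nobody is released, because every agent knows exactly $|S|$ agents. Each agent then holds its own slot.
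\end{proof}

\subsection{A sequence of events which leads to loss of coverage}\label{sec:lower}
Fix any algorithm. Let $N$ be large, and let $C=C(N)$ be an integer such that
\begin{equation}\label{eq:hyp}
\text{an agent which knows $k\in[N,N^2]$ agents holds an arc of length at most $C/k$.}
\end{equation}
We assume that $C\to\infty$ as $N\to\infty$, and that $C\le c_0\sqrt{\log N}$ for a small absolute constant $c_0$.

We use the averaging argument of Yao \cite{Yao}. We construct a random finite schedule, independent of the seed $\omega$, on which coverage is lost with probability $1-o(1)$. Some fixed schedule then has the same property. In the analysis $\omega$ is fixed, probabilities refer to the schedule, and all estimates are uniform in $\omega$. Put
\[
J=\lceil\log(600C)\rceil,\qquad W=\lceil\sqrt N\rceil,\qquad M=2^{J+3}W,\qquad \Delta=400\cdot2^JC .
\]
Since $\Delta=O(C^2)$, we can choose $c_0$ so that $\Delta\le(\log N)/100$.

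The schedule begins with Algorithm~\ref{alg:schedule}, where the numbers $w_j\le N$ will be specified later. Every event which might occur has its own time reserved in advance, and every agent which might enter has its own label. Unused times are idle. Thus, times and labels reveal nothing about events outside an agent's history.

\begin{algorithm}[htb]
\caption{Addition of independent groups}\label{alg:schedule}
\begin{algorithmic}[1]
\STATE Call agent $1$ the \emph{collector}. Let $N-1$ \emph{residents} enter. Let all pairs of these $N$ agents meet in a fixed cyclic order, at least until everyone knows everyone
\STATE Let $M$ \emph{leaders} enter through the collector
\STATE Independently, give each leader the mark $j\in\{1,\dots,J\}$ with probability $2^{j-J-2}$, and otherwise no mark
\STATE For each marked leader, let a \emph{group} of $W$ agents enter through it
\FOR{rounds $j=1,\dots,J$}
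\STATE Let the collector meet the leaders with mark $j$
\STATE Let $w_j$ \emph{messengers} enter through the collector
\ENDFOR
\end{algorithmic}
\end{algorithm}

Fewer than $N^2$ agents enter. After line 1, every agent knows at least $N$ agents, so all arcs have length at most $C/N$. Cut $Q$ into $Z=\lfloor N/C\rfloor\ge N/(2C)$ equal closed \emph{cells}. Each arc meets at most three cells.

Members of a group take part in no event after their entry, and their histories do not depend on the marks. Hence, the arcs which each of the $M$ possible groups would hold are determined by $\omega$ alone. For a cell $D$, let $d(D)$ be the number of possible groups with an arc meeting $D$. Let $B(D)$ be the set of residents whose arcs meet $D$ after line 1.

The average of $d(D)$ over the cells is at most $3MW/Z\le96\cdot2^JC$, and that of $|B(D)|$ is at most $6C$. By Markov's inequality, at least half of the cells are \emph{light}, meaning that
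\[
d(D)\le\Delta\qquad\text{and}\qquad|B(D)|\le24C .
\]
Call $D$ \emph{empty} if none of its $d(D)$ groups enters.

\begin{lemma}\label{lem:groups}
With probability $1-o(1)$, for every $j$ the collector knows at least $2^jN$ agents after the meetings of round $j$. Moreover, let $\mathcal D$ be a family of at least $Z/4$ light cells which does not depend on the marks, and let $X$ be the number of its empty cells. Then $\E X\ge N^{0.98}$, and $X\ge\E X/2$ with probability $1-o(1)$.
\end{lemma}

\begin{proof}
The number of leaders with mark $j$ has mean $2^{j+1}W$. By \eqref{eq:chernoff}, it is at least $2^jW$ for every $j$, with probability $1-o(1)$. These leaders report at least $2^jW^2\ge2^jN$ agents.

A leader is unmarked with probability greater than $1/2$. Thus, a light cell is empty with probability at least $2^{-\Delta}\ge N^{-0.01}$, and $\E X\ge N^{0.98}$ for large $N$. Changing one mark changes $X$ by at most $3W$. Since $M(3W)^2=O(CN^{3/2})$, the last assertion follows from \eqref{eq:mcd}.
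\end{proof}

\begin{theorem}\label{thm:2}
There is an absolute constant $c>0$ such that no equipartitioning algorithm with altruism factor $c\sqrt{\log k}$ is $\delta$-safe for any $\delta<1$.
\end{theorem}

\begin{proof}
For large $N$, \eqref{eq:hyp} holds with $C=\lceil c\sqrt{2\log N}\rceil$, and $C\le c_0\sqrt{\log N}$ if $c$ is small. Continued forever, line 1 of Algorithm~\ref{alg:schedule} would be a rich schedule. We can therefore stop it at a fixed time when, for all $\omega$ outside a set of probability $1/N$, every arc has length at most $1/N+1/(2N^2)$. Fix such an $\omega$.

We may assume that $Q$ is covered at this time. Each resident then has a \emph{private set}, covered by it and by no other resident, of measure at least
\[
1-(N-1)\Big(\frac1N+\frac1{2N^2}\Big)\ge\frac1{2N}.
\]
For each cell $D$, choose an agent $a(D)$ whose arc contains the midpoint of $D$ at this time. Since $C>4$, that arc lies in the interior of $D$. In particular, different cells have different agents $a(D)$.

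Complete Algorithm~\ref{alg:schedule} with no messengers. By Lemma~\ref{lem:groups}, with probability $1-o(1)$ there are at least $N^{0.98}/2$ empty cells and the collector knows at least $2^JN$ agents. Assume this. Now let the collector meet $W$ residents in succession, drawn independently and uniformly.

Before each of these meetings, the collector, the leaders and the residents already visited number $O(C\sqrt N)$. Hence, there are at least $N^{0.9}$ empty cells $D$ which meet none of their current arcs, and for which $a(D)$ is an unvisited resident. With conditional probability at least $N^{-0.1}$, the next resident is $a(D)$ for such a cell. After that meeting, only the two participants can cover any part of the private set of $a(D)$. Their arcs have total length at most
\[
\frac{2C}{2^JN}\le\frac1{300N}<\frac1{2N},
\]
so coverage is lost. The probability that this never happens is at most $(1-N^{-0.1})^W=o(1)$.
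\end{proof}

\section{Generalization to Coverage Without Equipartition}\label{sec:gen}
The proof of Theorem~\ref{thm:2} uses the fact that an equipartition has no redundancy. An algorithm which is only required to cover $Q$ can keep many agents at every point. We now show that this saves a factor of order $\sqrt{\log\log k}$, and no more.

\begin{theorem}\label{thm:3}
For every $\delta>0$, there is a $\delta$-safe algorithm with altruism factor $2\lambda\sqrt{\log k/\log\log k}$.
\end{theorem}
\begin{proof}
Let every agent hold its cautious arc with $h=h_2$. If $n<k_0$, every agent holds $Q$. Otherwise, apply Lemma~\ref{lem:cover} with $r=0$. Then $\kappa=n/\log n$, and (ii) holds.
\end{proof}

For the lower bound, all residents near some point must withdraw from it, and no other informed agent must fill the gap. We deliver the news through messengers which are used once each. A messenger which knows more can locate the gaps more accurately, so we send fewer messengers in the later rounds.

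\begin{theorem}\label{thm:4}
There is an absolute constant $c>0$ such that no algorithm with altruism factor $c\sqrt{\log k/\log\log k}$ is $\delta$-safe for any $\delta<1$.
\end{theorem}

\begin{proof}
For large $N$, the assumptions of Sec.~\ref{sec:lower} hold with $C=\lceil c\sqrt{2\log N/\log\log N}\rceil$. Run Algorithm~\ref{alg:schedule} with
\[
\theta_j=400\cdot2^jC=2^{j-J}\Delta,\qquad w_j=\lceil Ne^{-2\theta_j}\rceil .
\]
Since $\Delta\le(\log N)/100$, we have $N^{0.97}\le w_j\le2Ne^{-2\theta_j}$. There are at most $N$ messengers in total.

Next, each messenger $u$ is given an independent, uniformly random resident $a_u$ as its \emph{target}. In a fixed order and at reserved times, each messenger meets its target, unless an earlier messenger has already met that resident. This ends the schedule.

Fix $\omega$. For a messenger $u$ and a resident $a$, let $U(u,a)$ be the union of three arcs: the arc of $u$ just after its entry, and the two arcs which would be chosen if $u$ were the first messenger to meet $a$. Let $V_j$ record which leaders have each of the marks $1,\dots,j$. If $u$ enters in round $j$, then $U(u,a)$ depends on the marks only through $V_j$.

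\medskip\noindent\emph{Step 1: many empty cells attract few messengers.}
For a cell $D$, put
\[
\Phi_j(D)=\sum_{u\text{ of round }j}\frac{\#\{a:\ U(u,a)\cap D\ne\emptyset\}}{N-1},\qquad\Phi(D)=\sum_{j=1}^J\Phi_j(D).
\]
Then $\Phi_j(D)$ is a function of $V_j$, and $\sum_D\Phi_j(D)\le9w_j$ because each $U(u,a)$ meets at most nine cells.

Let $D$ be light. The marks are independent. Hence, the law of $V_j$ given that $D$ is empty equals its law given that none of the $d(D)$ relevant leaders has a mark at most $j$. The latter event has probability at least $(1-2^{j-J-1})^{\Delta}\ge e^{-\theta_j}$. Therefore,
\[
\E[\Phi_j(D)\mid D\text{ empty}]\le e^{\theta_j}\,\E\Phi_j(D).
\]
Summing over $j$ and $D$, we obtain for large $N$
\[
\sum_{D\text{ light}}\E[\Phi(D)\mid D\text{ empty}]\le18N\sum_{j=1}^Je^{-\theta_j}\le\frac{Z}{4}e^{-C}.
\]
Thus, the family $\mathcal D$ of light cells with $\E[\Phi(D)\mid D\text{ empty}]\le e^{-C}$ has at least $Z/4$ members.

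Let $X$ count the empty cells of $\mathcal D$, and call such a cell \emph{clear} if $\Phi(D)\le1/2$. By Markov's inequality, the expected number of empty cells of $\mathcal D$ which are not clear is at most $2e^{-C}\E X$. So their number is at most $\E X/4$ with probability $1-o(1)$. By Lemma~\ref{lem:groups}, with probability $1-o(1)$ there are at least $N^{0.97}$ clear cells, and every messenger of round $j$ knows at least $2^jN$ agents. Fix marks with these properties.

\medskip\noindent\emph{Step 2: half of each clear cell is vulnerable.}
Let $D$ be clear. For $a\in B(D)$ and $x\in D$, let $j_a(x)$ be the least $j$ such that $x\notin U(u,a)$ for at least half of the messengers $u$ of round $j$. Put $j_a(x)=\infty$ if there is no such $j\le J$.

For a messenger of round $j$, \eqref{eq:hyp} gives $|U(u,a)|\le3C/(2^jN)\le3\cdot2^{-j}|D|$. By Markov's inequality, $j_a(x)>j$ on at most a fraction $6\cdot2^{-j}$ of $D$, for $1\le j\le J$. This has two consequences. First, some $j_a(x)$ is infinite on at most a fraction $24C\cdot6\cdot2^{-J}<1/4$ of $D$. Second, the sum of the finite terms $2^{j_a(x)}$, $a\in B(D)$, has average over $D$ at most
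\[
24C\sum_{j=1}^J2^j\cdot6\cdot2^{-(j-1)}=288\,CJ.
\]
Hence, on at least half of $D$,
\begin{equation}\label{eq:weak}
\sum_{a\in B(D)}2^{j_a(x)}\le1152\,CJ .
\end{equation}
Call a point of a clear cell \emph{vulnerable} if it satisfies \eqref{eq:weak}. The vulnerable points have total measure at least $N^{0.97}\cdot C/(2N)\ge N^{-0.03}$.

\medskip\noindent\emph{Step 3: the chance of abandoning a vulnerable point.}
Call a vulnerable point $x\in D$ \emph{abandoned} if
\begin{enumerate}
\item[(a)] $x\notin U(u,a_u)$ for every messenger $u$, and
\item[(b)] every resident whose arc contained $x$ after line 1 is the target of some messenger.
\end{enumerate}
Condition (a) has probability at least $1-\Phi(D)\ge1/2$. Given (a), the targets remain independent, and $a_u=a$ with probability at least $1/N$ whenever $x\notin U(u,a)$.

For each $a\in B(D)$, write $j=j_a(x)$ and set aside $\lfloor w_j/(48C)\rfloor$ messengers $u$ of round $j$ with $x\notin U(u,a)$. These sets can be chosen disjoint, because each $a$ has at least $w_j/2$ candidates and $|B(D)|\le24C$. Given (a), some messenger set aside for $a$ has target $a$ with probability at least
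\[
1-\Big(1-\frac1N\Big)^{\lfloor w_j/(48C)\rfloor}\ge\frac{w_j}{200\,CN}\ge e^{-3\theta_j}.
\]
These events are conditionally independent for different $a$, and together they imply (b). By \eqref{eq:weak},
\[
\Pr(x\text{ is abandoned})\ge\frac12\exp\Big(-1200\,C\sum_{a\in B(D)}2^{j_a(x)}\Big)\ge\frac12\exp\big(-1200\cdot1152\,C^2J\big).
\]
Since $C^2J=(c^2+o(1))\log N$, this is at least $N^{-0.01}$ if $c$ is a sufficiently small absolute constant.

\medskip\noindent\emph{Step 4: loss of coverage.}
Let $H$ be the measure of the set of abandoned points. Steps 2 and 3 give $\E H\ge N^{-0.04}$. Changing one target affects two sets $U(u,a)$ and the original arcs of two residents, so it changes $H$ by at most $8C/N$. There are at most $N$ targets. By \eqref{eq:mcd}, $H\ge N^{-0.04}/2$ with probability $1-o(1)$.

Consider an abandoned point at the end of the schedule. No group member covers it, because its cell is empty. No messenger or visited resident covers it, by (a). No unvisited resident covers it, by (b). The remaining agents are the collector and the leaders, whose arcs have total length at most $(M+1)C/N=O(C^2N^{-1/2})$. This is less than $H$, so coverage is lost.
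\end{proof}

\section{Concluding Discussion}
For randomized agents which hold one arc each and meet according to an oblivious schedule, the optimal altruism factor has order $\sqrt{\log k}$ when an equipartition is required, and $\sqrt{\log k/\log\log k}$ when it is not. This supports the caution about testing expressed in \cite{VP}. An algorithm with a bounded altruism factor may pass every test on small teams, but by Theorem~\ref{thm:4} it fails on a large one. On the other hand, Theorem~\ref{thm:1} provides a single guarantee for all team sizes.

The results are asymptotic. We have not optimized the constants, and the threshold $k_0$ given by our proofs is far too large for practical use. We have also assumed that agents never leave and that they change arcs instantaneously.

Two questions are not settled here. Our algorithms allow a positive probability of losing coverage, and we make no claim that the same arc lengths suffice when $\delta=0$. Also, if agents can meet only when their arcs overlap, the sequence of events depends on their coins. Lemma~\ref{lem:cover} does not apply to such sequences, and the schedules in our lower bounds do not respect that restriction. Finding the optimal altruism for randomized agents in that setting remains open.

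\begin{thebibliography}{99}
\bibitem{ACMR} M.~Adler, S.~Chakrabarti, M.~Mitzenmacher and L.~Rasmussen. Parallel randomized load balancing. \emph{Random Structures \& Algorithms}, 13, 1998.
\bibitem{AO} B.~Appleton and M.~O'Reilly. Multi-probe consistent hashing. arXiv:1505.00062, 2015.
\bibitem{ABDPR} H.~Attiya, A.~Bar-Noy, D.~Dolev, D.~Peleg and R.~Reischuk. Renaming in an asynchronous environment. \emph{Journal of the ACM}, 37, 1990.
\bibitem{BCF} F.~Bullo, R.~Carli and P.~Frasca. Gossip coverage control for robotic networks: dynamical systems on the space of partitions. \emph{SIAM Journal on Control and Optimization}, 50, 2012.
\bibitem{Cortes} J.~Cort\'es, S.~Mart\'inez, T.~Karatas and F.~Bullo. Coverage control for mobile sensing networks. \emph{IEEE Transactions on Robotics and Automation}, 20, 2004.
\bibitem{dBE} N.~G.~de Bruijn and P.~Erd\H{o}s. Sequences of points on a circle. \emph{Indagationes Mathematicae}, 11, 1949.
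\bibitem{Durham} J.~W.~Durham, R.~Carli, P.~Frasca and F.~Bullo. Discrete partitioning and coverage control for gossiping robots. \emph{IEEE Transactions on Robotics}, 28, 2012.
\bibitem{FPV} E.~Friedman, C.-A.~Psomas and S.~Vardi. Dynamic fair division with minimal disruptions. In \emph{Proc.\ ACM EC}, 2015.
\bibitem{Karger} D.~Karger, E.~Lehman, T.~Leighton, M.~Levine, D.~Lewin and R.~Panigrahy. Consistent hashing and random trees: distributed caching protocols for relieving hot spots on the World Wide Web. In \emph{Proc.\ ACM STOC}, 1997.
\bibitem{KR} D.~Karger and M.~Ruhl. Simple efficient load balancing algorithms for peer-to-peer systems. In \emph{Proc.\ ACM SPAA}, 2004.
\bibitem{McD} C.~McDiarmid. Concentration. In \emph{Probabilistic Methods for Algorithmic Discrete Mathematics}. Springer, 1998.
\bibitem{Patel} R.~Patel, P.~Frasca, J.~W.~Durham, R.~Carli and F.~Bullo. Dynamic partitioning and coverage control with asynchronous one-to-base-station communication. \emph{IEEE Transactions on Control of Network Systems}, 3:24--33, 2016.
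\bibitem{Peters} J.~R.~Peters, S.~J.~Wang, A.~Surana and F.~Bullo. Asynchronous and dynamic coverage control scheme for persistent surveillance missions. arXiv:1609.05264, 2016.
\bibitem{VP} E.~Vickery and A.~A.~Paranjape. Loss of distributed coverage using lazy agents operating under discrete, local, event-triggered communication. arXiv:2302.08729, 2023. Extended abstract in \emph{Proc.\ AAMAS}, 2023.
\bibitem{Yao} A.~C.-C.~Yao. Probabilistic computations: toward a unified measure of complexity. In \emph{Proc.\ IEEE FOCS}, 1977.
\end{thebibliography}

\end{document}
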